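# Generating All Multiple Context-Free Languages with Rigid and k-Valued Minimalist Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the hierarchy of $k$-valued minimalist grammars collapses. For each vocabulary there is a single $k$ such that the $k$-valued grammars without silent entries generate all multiple context-free languages without the empty sentence. If finitely many sentences may be omitted, $k=240$ suffices for every vocabulary. With at most 240 silent entries, all multiple context-free languages are obtained from one fixed lexicon giving a single type to each word. The proof programs the shortest move condition so that four moving phrases enforce an arbitrary finite constraint. We thus obtain classes which have the full weak generative capacity of minimalist grammars, are learnable in Gold's sense from structures, and are not learnable from strings.

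## 1 Presentation

**Bounded lexicons** A lexicalized grammar is *$k$-valued* when no word has more than $k$ types, and *rigid* when $k=1$. Such a bound is the usual hypothesis under which these grammars are learnt. Its worth depends on which languages it leaves in the class. Bonato and Retoré [1] gave learning algorithms from structures for rigid Lambek grammars and for a categorial version of rigid minimalist grammars. They asked which languages rigid grammars generate, and they expected their results to extend to $k$-valued grammars and to learning from strings. This paper studies these questions for Stabler's minimalist grammars [19, 21].

**Gold model** In identification in the limit [8], a learner receives an enumeration of a language and must eventually settle on a grammar for it. No class containing all the finite languages and an infinite one can be learnt in this way. Hence a bound on the lexicon can only make learning from strings possible if it excludes some languages.

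**Linguistic aspects** A widespread view, going back to Borer [2], locates the variation between languages in the features of a limited stock of functional heads. One might expect that fixing the overt lexicon and the number of these heads would narrow down the possible languages. We shall see that, in this formalism, it does not. The types we build are very long and are not meant as linguistic descriptions. They show that a restrictive theory has to constrain the form of the types as well as their number.

**Previous work** Building on Buszkowski and Penn [3], Kanazawa [11] proved that $k$-valued AB grammars are learnable from strings and that their languages form a strict hierarchy in $k$. Rigid AB grammars nevertheless encode every context-free language through a homomorphism depending on the language [22]. Rigid Lambek grammars are not learnable from strings [7]. Safiullin [16] proved that they generate all context-free languages without the empty sentence, when the sentence type may be compound. This is the result closest to ours. It exploits the choices left open by hypothetical reasoning, whereas movement in a minimalist grammar is deterministic.

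Unrestricted minimalist grammars generate exactly the multiple context-free languages [13, 14, 10]. The translations into minimalist grammars use silent entries whose number grows with the source grammar. Likewise, Graf [9] and Kobele [12] impose regular constraints on derivations by multiplying entries. Rigid minimalist grammars are learnable from dependency structures [20] and generate some non-context-free languages (Stabler, reported in [1]). We know of no earlier characterization of the languages of $k$-valued minimalist grammars.

Two of our ingredients have antecedents. Spelling the name of a state over a long block of letters is used by Crespi Reghizzi and San Pietro [4] for regular languages. Our normal form is a relative of the Greibach and lexicalized forms of [5, 6].

**Aims of the paper** Let $L$ be a multiple context-free language over a vocabulary $\Sigma$. We prove the following.

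- Up to finitely many sentences, $L$ has a 240-valued grammar without silent entries (Theorem 1).
- If $L$ omits the empty sentence, it has a $K(\Sigma)$-valued grammar without silent entries, where $K(\Sigma)=O(|\Sigma|^4)$ does not depend on $L$ (Theorem 2). Some dependence on $\Sigma$ is necessary (Proposition 2).
- $L$ has a grammar with at most 240 silent entries in which each word has one type, independent of $L$ (Theorem 3).

None of these bounds depends on the dimension of a grammar for $L$. We have not tried to minimize the constant. For Stabler's grammars, the expectation of [1] turns out to be right for $k$-valued grammars learnt from structures, and wrong for strings (Theorem 4).

## 2 Grammars: MG and MCFG

**Minimalist grammars (MG)** We follow [21]. There are four sorts of features: categories $c$, selectors ${=}c$, licensors $+f$ and licensees $-f$. The category $s$ is that of sentences. A *type* is a string of selectors and licensors, followed by one category, followed by a string of licensees. A grammar is a finite set of *entries* $a\mapsto\tau$, where $a\in\Sigma\cup\{\varepsilon\}$ and $\tau$ is a type. The entry is *silent* when $a=\varepsilon$.

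**Definition 1.** *An expression $(x:\tau;\mathcal M)$ consists of a string $x$, a string of features $\tau$, and a multiset $\mathcal M$ of* movers *$y:\beta$, where $y$ is a string and $\beta$ is a nonempty string of licensees. An entry $a\mapsto\tau$ gives the lexical expression $(a:\tau;\emptyset)$. Further expressions are derived by two rules.*

- *[merge] Take $(x:{=}c\,\tau;\mathcal M)$ and $(y:c\,\beta;\mathcal M')$. If $\beta$ is nonempty, derive $(x:\tau;\mathcal M+\mathcal M'+\{y:\beta\})$. Otherwise derive $(z:\tau;\mathcal M+\mathcal M')$, where $z=xy$ if the first premise is lexical and $z=yx$ if it is not.*
- *[move] Take $(x:{+f}\,\tau;\mathcal M+\{y:{-f}\,\beta\})$, where no mover of $\mathcal M$ begins with $-f$ (shortest move condition). Derive $(x:\tau;\mathcal M+\{y:\beta\})$ if $\beta$ is nonempty, and $(yx:\tau;\mathcal M)$ otherwise.*

*The language $\mathrm L(G)$ is the set of $x$ such that $(x:s;\emptyset)$ is derivable.*

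**Multiple context-free grammars (MCFG)** In an MCFG [17], a nonterminal $A$ derives tuples of $\dim A\geq1$ strings. A rule of *rank* $r$ has the form
$$A(\alpha_1,\dots,\alpha_n)\leftarrow B_1(\vec X_1),\dots,B_r(\vec X_r).$$
Its *components* $\alpha_i$ are strings of words and of variables from the body, each variable being used at most once. The rule is *non-deleting* if every variable is used. It is *ordered* if, moreover, the variables of each $\vec X_j$ occur in $\alpha_1\cdots\alpha_n$ in their original order. The start symbol has dimension 1.

Every multiple context-free language (MCFL) has a non-deleting grammar [17]. Its rank can be lowered to 2 by repeatedly grouping two atoms of a body into a new nonterminal of larger dimension. The MCFLs form a full abstract family of languages [17], so they are closed under quotient by a string. Every $\mathrm L(G)$ is an MCFL [13].

### 2.1 Movers as a Store

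For $v=f_1\cdots f_n$, we write $+v$ for $+f_1\cdots{+f_n}$, and similarly $-v$. The mover $y:-u$ is written $(y,u)$. We call $u$ its *itinerary*, and say that it *waits on* the first feature of $u$.

A *phrase* is a derivable expression whose features begin with a category. Its *store* consists of its movers, together with the phrase itself if it has licensees. Two members of a store *clash* when they wait on the same feature. By the shortest move condition neither can ever move again, so we discard all expressions with a clash.

To *check* $f$ is to delete it from the itinerary of the mover waiting on it. This *fails* if there is no such mover or if a clash results. A mover whose itinerary becomes empty *lands* and leaves the store. To *run* a string of features is to check them from left to right.

Nearly all our entries have the form
$$a\mapsto {=}c_1\cdots{=}c_r\ {+v}\ c\ {-u}$$
and select phrases which have licensees. Such an entry takes the union of the stores of these phrases and runs $v$. If $y_1,\dots,y_j$ land in this order, the new phrase has the string $y_j\cdots y_1a$. If $u$ is nonempty, it joins the store with itinerary $u$. Groups of movers which use disjoint sets of features do not interact.

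## 3 Learning Framework: Strings and Structures

The *structure* of a derivation of a sentence is its tree, with leaves labelled in $\Sigma\cup\{\varepsilon\}$, inner nodes labelled *merge* or *move*, and all types erased. We write $\mathrm{DL}(G)$ for the set of structures of $G$.

A class of grammars is *learnable from strings* if some function from finite sequences of sentences to grammars converges, on every enumeration of $\mathrm L(G)$ with $G$ in the class, to a grammar for $\mathrm L(G)$. Learnability *from structures* is defined in the same way with $\mathrm{DL}$.

A family of languages has *infinite elasticity* if there are objects $D_0,D_1,\dots$ and languages $L_1,L_2,\dots$ in the family such that $D_0,\dots,D_{n-1}\in L_n$ and $D_n\notin L_n$ for all $n\geq 1$. Otherwise it has *finite elasticity*. An indexed family with uniformly decidable membership and finite elasticity has a computable learner [23, 15].

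## 4 A Construction of Bounded Lexicons

A bounded lexicon cannot have an entry for each rule of an MCFG. Our entries will instead be the instructions of a small machine, and each rule will be a long program. A *queue* of movers holds the components of a tuple. A *monitor* made of four movers verifies that the program being executed is one of those allowed.

### 4.1 Monitors

**Lemma 1.** *Let $Z$ be a finite set with at least two elements and let $N\geq1$. There are nonempty strings $S_z$ $(z\in Z)$ over six features such that, for every nonempty $F\subseteq Z^N$, there are strings $U_1,\dots,U_4$ over these features with the following property.*

*Take four movers with itineraries $U_i\theta_i$, where the tails $\theta_1,\dots,\theta_4$ begin with four distinct new features. They do not clash. Running $S_{z_1}\cdots S_{z_n}$ on them succeeds if and only if $z_1\cdots z_n$ is a prefix of an element of $F$. In that case nothing lands, and if $n=N$ the remaining itineraries are the $\theta_i$.*

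We call these movers a *monitor for $F$*, and say that it *reads* $z$ when $S_z$ is run. Note that $S_z$ does not depend on $F$.

*Proof.* The features are $r_0,r_1,f_0,f_1,p_0,p_1$. A *tape* is a sequence of bits $\xi_0\xi_1\cdots$. A *reader* of the tape is a pair of movers with itineraries
$$\prod_i r_0\,f_0\,p_{\xi_i}\qquad\text{and}\qquad\prod_i r_1\,f_1\,p_{1-\xi_i}.$$
It is *at the rear* of cell $i$ when its movers wait on the $r_0$ and $r_1$ of the $i$-th factors. It is *at the front* of cell $i$ when they wait on the corresponding $f_0$ and $f_1$.

We use two readers $X$ and $Y$, each with its own tape. Between operations, one is at the front of its current cell and the other at the rear of its own. Initially both are in cell 0, with $X$ at the front. Put
$$R=f_0f_1\,r_0r_1\,p_0p_1,\qquad C=(f_0r_0f_0\,p_1r_0p_0)(f_1r_1f_1\,p_0r_1p_1).$$

Running $R$ always succeeds. After $f_0f_1$, the movers of the front reader wait on $p_0$ and $p_1$, whatever its bit is. Then $r_0r_1$ brings the other reader to the front, and $p_0p_1$ sends the first one to the rear of its next cell. So $RR$ advances both readers by one cell and preserves their order.

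Running $C$ compares the two current bits. After $f_0r_0f_0$, the first mover of each reader waits on $p_\xi$, where $\xi$ is the bit of that reader. This is a clash if the bits are equal. If they differ, $p_1r_0$ takes the mover with bit 1 to the $f_0$ of its next cell, and $p_0$ takes the other to the $r_0$ of its next cell. The second half of $C$ does the same for the second movers. Thus both readers advance by one cell, and the one which had bit 1 is at the front.

Write $Z=\{0,\dots,\zeta-1\}$, $M=\zeta^N$ and $W=NM+1$. Define
$$\mathit{Skip}=R^{2W},\qquad \mathit{Use}=CR^{2W-1},\qquad S_z=\mathit{Skip}^{\,zM}\ \mathit{Use}^{\,M}\ \mathit{Skip}^{\,(\zeta-1-z)M}.$$
*Skip* advances both readers by $W$ cells. *Use* fails if the current bits are equal. Otherwise it advances each reader by $W$ plus its bit, and leaves the one which had bit 0 at the front.

Divide each tape into zones of $W$ cells. Index them, in lexicographic order, by the triples $(n,z,l)$ with $0\leq n<N$, $z\in Z$ and $0\leq l<M$, and add one last zone. If $z$ is read after $n$ other symbols, *Use* is applied precisely in the zones $(n,z,l)$. On reaching such a zone, *Use* has been run $nM+l$ times. Hence the offsets of $X$ and $Y$ within the zone are $t$ and $nM+l-t$ for some $t$, and both are less than $W$.

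For different $t$ these pairs of cells are disjoint. For each zone and each $t\leq nM+l$ we may therefore choose freely between *incrementing* $t$ (bits $1,0$), *keeping* $t$ (bits $0,1$) and *failing* (bits $0,0$). All other cells contain 0. Let $\mathrm{val}(u_0\cdots u_{n-1})=\sum_i u_i\zeta^i$. In zone $(n,z,l)$ we choose as follows.

1. If $l=0$, fail unless $t=\mathrm{val}(u)$ for some $u\in Z^n$ such that $uz$ is a prefix of an element of $F$.
2. In the remaining cases with $n<N-1$, increment if $l<z\zeta^n$, and keep otherwise.
3. In the remaining cases with $n=N-1$, increment if $t<M-1$, and keep otherwise.

By induction, after a prefix $u$ of length $n<N$ has been read, the offset of $X$ is $\mathrm{val}(u)$. Since val is injective on $Z^n$, the next symbol $z$ is accepted exactly when $uz$ is a prefix of an element of $F$.

During the $N$-th symbol, the offset of $X$ reaches $M-1$ before the last *Use*, which therefore leaves $X$ at the front. So the final store is the same for all elements of $F$, and both readers are in the last zone. Let $U_i$ be the part of its itinerary that mover $i$ has then consumed, and replace the rest by $\theta_i$. This does not affect the successful runs. Nor does it affect the failures described above, which occur before the last zone. An $(N+1)$-th symbol fails because nothing waits on $f_0$. ∎

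### 4.2 Queues

Fix $m\geq2$ and features $q_1,\dots,q_m$. The *shift* is the string $Q=q_m\cdots q_1$. We use four itineraries, each a product of $m$ *groups*:
$$\mathit{First}=\prod_{j=1}^m(q_m\cdots q_j),\quad \mathit{Mid}=\prod_{j=1}^m q_j,\quad \mathit{Last}=\prod_{j=1}^m(q_j\cdots q_1),\quad \mathit{Only}=\prod_{j=1}^m Q.$$
A mover has *age* $j$ when it is about to begin its $j$-th group.

A *convoy* is either a single *Only* mover, or a nonempty set of movers with distinct consecutive ages such that:

- they are all *Mid*, except that the oldest may be *First* and the youngest may be *Last*;
- the oldest is *First* or has age $m$.

**Lemma 2.** *Let the youngest mover of a convoy have age $j$. Let $v=Q$ if it is Last or Only, and $v=q_m\cdots q_j$ otherwise. Then running $v$ succeeds, and each mover consumes exactly one group.*

*Proof.* The current groups, taken from the oldest mover to the youngest, concatenate to $v$. So we only need to exclude clashes when the movers consume them in this order. For *Only* there is nothing to prove.

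While a mover of age $i$ is active, it waits on features of index at least $i$, and the younger movers wait on distinct features of index less than $i$. If it is not *First*, it waits on features of index at most $i+1$, even after finishing its group. The older movers still in the convoy then have distinct ages between $i+2$ and $m$. Each of them waits on the feature indexed by its age, except a *First* mover, which is the oldest and waits on $q_m$. ∎

To *push* a tuple $(t_1,\dots,t_n)$ with $2\leq n\leq m$, add the mover $(t_1,\mathit{First})$. Then, for $i=2,\dots,n$, run $Q$ and add $t_i$, with itinerary *Mid* if $i<n$ and *Last* if $i=n$. For $n=1$, just add $(t_1,\mathit{Only})$. By Lemma 2 this yields a convoy with ages $n,\dots,1$. The next $m-n$ shifts land nothing. The following $n$ shifts land $t_1,\dots,t_n$, one at a time.

*Example 1.* Let $m=3$. After $(t_1,t_2)$ is pushed, the store holds $(t_1,\ q_3q_2\cdot q_3)$ and $(t_2,\ q_1\cdot q_2q_1\cdot q_3q_2q_1)$. The first run of $q_3q_2q_1$ lands nothing, the second lands $t_1$, and the third lands $t_2$.

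### 4.3 A Normal Form

Without silent entries, every instruction must be carried by a word of the sentence. We therefore need rules with many words, suitably placed.

**Lemma 3.** *For every MCFL $L$ there is an $m$ such that, for all large enough $T$, the language $\{w\in L:|w|\geq T\}$ has an MCFG with the following properties.*

1. *There are at most $m$ nonterminals, each of dimension at most $m$, and the start symbol occurs in no body.*
2. *Every rule is ordered, has rank at most 2, and has no empty component.*
3. *In every component, each variable is immediately followed by a word.*
4. *Every rule contains between $T$ and $5T$ occurrences of words.*

*Proof.* Take a non-deleting grammar $H$ for $L$, of rank at most 2 and dimension at most $\delta$, with at most $\eta$ words in a rule. Let $T\geq2\eta+48\delta$.

*Pieces.* Consider a derivation tree of a sentence, with an extra edge above the root. Label each edge by the nonterminal derived below it. Reading the sentence from left to right traces a walk in the tree. For each component of the label of an edge, the walk crosses the edge downwards where the component begins and upwards where it ends. A crossing is named by its edge, component and direction. Each word is emitted at the node whose rule introduces it.

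For a set $V$ of nodes, let $\partial V$ be the set of edges with exactly one end in $V$. The *strands* of $V$ are the maximal parts of the walk inside $V$. Each begins with a crossing into $V$, so there are at most $\delta|\partial V|$ of them.

A *piece* is a set $V$ together with a factorization of the string of each strand into a *kept* prefix and a *withheld* suffix. Its *value* is the tuple of its nonempty kept prefixes, in the order of the walk. Its *weight* is $4\delta|\partial V|$ plus the number of withheld words.

*Nonterminals.* Number the edges of $\partial V$ in the order in which they are first crossed. The *signature* of a piece records:

- the labels of these edges;
- for each connected component of $V$, its top edge and its lower boundary edges;
- the list of strands, giving for each its first and last crossings, its withheld suffix, and whether its kept prefix is empty.

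Our nonterminals are the signatures of pieces which have weight at most $120\delta$ and keep at least one word. Their number and their dimensions are bounded independently of $T$.

A *filling* of a signature $A$ supplies, for each recorded connected component, a fragment of a derivation of $H$ with the same labelled boundary edges. Its strands must join the recorded pairs of crossings and end with the recorded suffixes. Nothing may precede the suffix where the kept prefix was empty. The prefixes of the other strands, in the recorded order, form the value of the filling. Let $[A]$ be the set of these values.

The start symbol $A_0$ is the signature of a whole tree with nothing withheld. It has weight $4\delta$, and $[A_0]=L$.

*Rules.* Take a piece $V$ of weight $\mu\leq120\delta$ with at least $T$ kept words. Let $x$ be a lowest node whose subtree emits at least $T$ of these kept words. This subtree emits at most $2T+\eta$ of them.

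Charge the weight of each boundary edge to its end in $V$, and that of each withheld word to its node. There is a node $v$ such that each connected component of the tree without $v$ has charge at most $\mu/2$. There are at most three components. Putting the heaviest on one side, we obtain two sides $W_1,W_2$, each of charge at most $2\mu/3$.

Let $V_j$ be $V\cap W_j$ minus the subtree of $x$. Each strand of $V_j$ lies within a strand of $V$ and inherits a factorization. An edge of $\partial V_j$ which is not in $\partial V$ is incident to $v$ or is the edge above $x$. So $V_j$ has weight at most $2\mu/3+16\delta\leq96\delta$, and has at most $24\delta$ strands. Now withhold in addition the last kept word of each strand of $V_j$ which has one. The weight becomes at most $120\delta$. *Retain* $V_j$ if it still has at least $T$ kept words.

In the value of $V$, replace the kept prefixes of the retained pieces by variables. This gives a rule whose head is the signature of $V$ and whose body lists the signatures of the retained pieces. Property 2 holds because all values follow the order of the walk. Property 3 holds because each variable is followed by a newly withheld word. The number of words is at least $T$ and at most $(2T+\eta)+\eta+48\delta+2T\leq5T$. A retained piece withholds some word, so its signature is not $A_0$.

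The grammar consists of all the rules arising in this way, which are finitely many. A retained piece has fewer kept words than its parent, so every $w\in L$ with $|w|\geq T$ is derived.

Conversely, consider a rule obtained from a piece $V$ of signature $A$, and replace its retained pieces by arbitrary fillings of their signatures. The strands join the same crossings as before, and only the strings standing for variables change. The result is a filling of $A$ whose value is the one computed by the rule. By induction, $A$ derives only tuples of $[A]$. So all generated sentences are in $L$, and they have length at least $T$ by property 4. ∎

### 4.4 The BMG (Bounded Minimalist Grammar) Construction

- **input:** an MCFL $L$ over $\Sigma$
- **output:** an MG $G$ without silent entries which generates all but finitely many sentences of $L$, and nothing else.

**Step 1. Prepare the rules.** For each $y\in\Sigma^5$, apply Lemma 3 to $\{w:wy\in L\}$, and call the start symbol $A_y$. Take the disjoint union of these grammars. Rules with head $A_y$ are *top* rules, and the others are *inner* rules. Delete the top rules of rank 0. This only loses strings of length at most $5T$.

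Let $m\geq2$ bound the dimensions and the total number of nonterminals, independently of $T$. Give each pair of nonterminals a distinct name $\langle A,B\rangle\in\{0,1\}^\ell$, where $\ell=\lceil2\log_2m\rceil$. Fix a bijection $\nu:\Sigma\to\{1,\dots,|\Sigma|\}$. Put
$$P=\lceil\sqrt{5T}\rceil,\qquad N=P^2+4+\ell.$$
The value of $T$ is chosen in Step 3.

**Step 2. Define the instructions.** There will be a set $\mathcal I$ of 60 instructions. Take the strings $S_z$ of Lemma 1 for this $N$ and for the disjoint union
$$Z=(\mathcal I\times\Sigma)\cup\Sigma\cup\{0,1,\square\}.$$

For each *colour* $\gamma\in\mathbb Z/3$, take a separate copy of the monitor features, of the queue features, and of five more features $g_1,\dots,g_4,d$. We write $v[\gamma]$ for the copy of a string $v$ in colour $\gamma$. Two further features $e,e'$ have no colour. There are categories $o_\gamma$ (open) and $c_\gamma$ (closed).

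Each instruction $I$ gives one entry for each colour $\gamma$ and each word $a$. We say that $a$ *carries* the instruction.

A *prologue instruction* has the entries
$$a\mapsto{=}o_\gamma\ {+\big(S_{(I,a)}[\gamma]\cdot\mathit{action}\cdot e'\big)}\ o_\gamma\ {-e'}.$$
There are 19 possible actions:

- the *paddings* $\varepsilon$, $S_\square[\gamma]$ and $(S_\square[\gamma])^P$;
- for $j=1,2$, the copies in colour $\gamma+j$ of $S_0,S_1,Q,g_1,g_2,g_3,g_4,d$.

A twentieth prologue instruction, *begin*, has no action and lacks the licensor $+e'$.

A *main instruction* has the entries
$$a\mapsto{=}o_\gamma\ {+\big(S_{(I,a)}[\gamma]\cdot\mathit{action}\cdot\mathit{link}\cdot\mathit{shift}\big)}\ c\ {-\mathit{exit}}.$$
There are $4\cdot2\cdot5=40$ of them, according to the following choices:

- the action is $\varepsilon$, $Q[\gamma+1]$, $Q[\gamma+2]$ or $e'$;
- the link is $\varepsilon$ or $e$;
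- the exit is $e$, or one of *First*, *Mid*, *Last*, *Only* in colour $\gamma$.

The shift is $Q[\gamma]$ for the exits *Mid* and *Last*, and is empty otherwise. The category $c$ is $c_\gamma$ for the exits *Last* and *Only*, and is $o_\gamma$ otherwise.

The *trace* of a sequence of instructions with their carriers is the string of symbols that it sends to the monitor of its own colour. It consists of the pairs $(I,a)$, each followed by the symbols $\square$ of its padding, if any. The trace determines the sequence.

**Step 3. Compile each rule into a program.** Let $\rho$ have head $A$ and body $B_1,\dots,B_r$. Its components contain at most $3m$ maximal runs of words, so some run has length at least $T/(3m)$. Let $\pi$ be this run without its first and last words.

The *prologue* of $\rho$ uses the words of $\pi$ from left to right.

1. The first word carries *begin*.
2. For $j=1,\dots,r$, the next words carry the following actions in colour $\gamma+j$.
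   - First come $\ell$ actions $S_0$ or $S_1$, spelling $\langle A,B_j\rangle$.
   - Then come $m-\dim B_j$ actions $Q$.
   - Then, for $i=1,\dots,4$, comes a *window* of $|\Sigma|+2$ words. Let $b_{j,i}$ be its last word but one. Among its first $|\Sigma|$ words, $\nu(b_{j,i})$ carry the action $g_i$ and the others carry the empty padding. The word $b_{j,i}$ carries no instruction. The last word carries $d$.
3. The remaining words carry paddings.

The number of words used in items 1 and 2 is bounded independently of $T$, while $|\pi|\geq T/(3m)-2$. Choose $T$ so large that at least $2P$ words remain for item 3, in every rule.

For the *main part*, regard $\pi$ as one more variable. Every variable is still followed by a word. So each component is a product of *syllables*, a syllable being a word possibly preceded by a variable. The syllables are compiled from left to right, each into one main instruction carried by its word.

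- The action is $Q[\gamma+j]$ for a variable of $B_j$, $e'$ for $\pi$, and empty if there is no variable.
- The link is empty for the first syllable of a component, and $e$ otherwise.
- The exit is $e$, except on the last syllable of a component of an inner rule. There it is the itinerary with which that component is pushed.

The *program* of $\rho$ is its prologue followed by its main part. It has at most $5T\leq P^2$ instructions. Write the difference from $P^2$ as $lP+l'$ with $l\leq P$ and $l'<P$. In item 3, use $l$ paddings of $P$ symbols, $l'$ paddings of one symbol, and empty paddings elsewhere. The trace $\tau(\rho)$ of the program then has length exactly $P^2$.

**Step 4. Launch the monitors.** For $r=0,1,2$, define two subsets of $Z^N$.

- $F_r^{\rm in}$ consists of the strings $\tau(\rho)\,x\,\langle A,B\rangle$, where $\rho$ is an inner rule of rank $r$ with head $B$, $A$ is any nonterminal, and $x\in\Sigma^4$. When $A=A_y$, we require $x=y_1y_2y_3y_4$.
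- $F_r^{\rm top}$ consists of the strings $\tau(\rho)\,y_5\,\square^{\ell+3}$, where $\rho$ has rank $r$ and head $A_y$.

A *kind* $\kappa$ is a triple $(\gamma,r,\mathrm{in})$ or $(0,r,\mathrm{top})$, so there are 12 kinds. For each kind whose set $F$ is nonempty, take the corresponding strings $U_i$ from Lemma 1. Every word $a$ receives four *launch* entries:
$$a\mapsto{=}c_{\gamma+1}\cdots{=}c_{\gamma+r}\ {+v_a}\ l_{\kappa,1}\ {-\big(U_1\theta_1(a)\big)[\gamma]},$$
$$a\mapsto{=}l_{\kappa,i-1}\ {+v_a}\ l_{\kappa,i}\ {-\big(U_i\theta_i(a)\big)[\gamma]}\qquad(i=2,3,4).$$
Here $v_a=S_a[\gamma+1]\cdots S_a[\gamma+r]$. The categories $l_{\kappa,1},l_{\kappa,2},l_{\kappa,3}$ are new, and $l_{\kappa,4}=o_\gamma$. The tail $\theta_i(a)$ is $g_i^{\nu(a)}d$ for inner kinds and $g_i$ for top kinds.

**Step 5. Close the sentence.** Every word $a$ receives the *final* entry
$$a\mapsto{=}o_0\ {+\Big(\big(S_a\,S_\square^{\,\ell+3}\,g_4g_3g_2g_1\big)[0]\cdot e\Big)}\ s.$$

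Each word now has at most $3\cdot60+12\cdot4+1=229$ types.

We first describe the effect of one program. Let $\rho$ be an inner rule of rank $r$, let $\mathbf t$ be a tuple with as many components as $\rho$, and let $x\in\Sigma^4$. The store $\mathrm{Out}_\gamma(\rho,\mathbf t,x)$ is entirely of colour $\gamma$ and has two parts:

- the convoy obtained by pushing $\mathbf t$;
- a monitor for $F_r^{\rm in}$ which has read $\tau(\rho)$, and whose $i$-th mover has string $x_i$ and tail $\theta_i(x_i)$.

**Lemma 4.** *Let $\rho$ have head $A$ and body $B_1,\dots,B_r$, and let $\gamma$ be a colour, equal to 0 if $\rho$ is a top rule. For $j=1,\dots,r$, take a phrase of category $c_{\gamma+j}$ with store $\mathrm{Out}_{\gamma+j}(\rho_j,\mathbf t_j,x^j)$. Apply the four launch entries of the kind of $\rho$ in colour $\gamma$, with words $x=x_1x_2x_3x_4$, and then the program of $\rho$. This succeeds if and only if, for every $j$,*

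*(a) $\tau(\rho_j)\,x\,\langle A,B_j\rangle\in F^{\rm in}_{\operatorname{rank}\rho_j}$, and*

*(b) $x^j=b_{j,1}b_{j,2}b_{j,3}b_{j,4}$.*

*In that case let $\mathbf t$ be the result of applying $\rho$ to the $\mathbf t_j$. If $\rho$ is inner, we obtain a phrase of category $c_\gamma$ with store $\mathrm{Out}_\gamma(\rho,\mathbf t,x)$. If $\rho$ is a top rule, we obtain a phrase of category $o_0$. Its store consists of $(\mathbf t,e)$ and of the new monitor, which has read $\tau(\rho)$.*

*Proof.* The three colours and $e,e'$ use disjoint features, so we may follow each monitor and each convoy separately. The launch entries send $x$ to the old monitors, and nothing lands. Thus they create a new monitor, with strings $x_1,\dots,x_4$. During the program it reads $\tau(\rho)$, which is a prefix of an element of its set.

The monitor of colour $\gamma+j$ reads $x$ and then $\langle A,B_j\rangle$. By Lemma 1, this succeeds exactly when (a) holds. It has then read $N$ symbols, so its $i$-th mover has itinerary $g_i^{\nu(x^j_i)}d$. The $i$-th window runs $g_i^{\nu(b_{j,i})}d$. This succeeds exactly when $x^j_i=b_{j,i}$, and that word then lands at the last instruction of the window.

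Every prologue instruction after *begin* checks $e'$ last. Its string is therefore the previous string, followed by whatever its action lands, followed by its carrier. Hence the prologue produces the mover $(\pi,e')$.

A trace determines the number of components pushed, so (a) implies that $\mathbf t_j$ has $\dim B_j$ components. The shifts in the prologue therefore land nothing. The later shifts in colour $\gamma+j$ land the components of $\mathbf t_j$ in order. Since $\rho$ is ordered, each main instruction lands the value of the variable of its syllable, if there is one. Its link then puts the earlier syllables of the component in front.

So the components of $\mathbf t$ are built in turn. For an inner rule, the exits and shifts push them. The old monitors, the old convoys and $\pi$ have all landed. ∎

**Theorem 1.** *For every MCFL $L$ there is a 240-valued MG $G$ without silent entries such that $\mathrm L(G)\subseteq L$ and $L\setminus\mathrm L(G)$ is finite.*

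*Proof.* Take the grammar constructed above.

*Completeness.* Suppose $\mathbf t$ has a derivation ending with an inner rule $\rho$. Then for every $\gamma$ and every $x\in\Sigma^4$ there is a phrase of category $c_\gamma$ with store $\mathrm{Out}_\gamma(\rho,\mathbf t,x)$. This follows by induction from Lemma 4. We choose the $x^j$ according to (b), and (a) holds for every $x$ because the head of $\rho$ is not an $A_y$.

Now let $wy\in L$, with $|y|=5$ and $|w|>5T$. Apply Lemma 4 to the last rule of a derivation of $A_y(w)$, with $x=y_1y_2y_3y_4$. Then apply the final entry of $y_5$. The monitor completes an element of its set, and $y_4,y_3,y_2,y_1,w$ land in this order. The result is the sentence $wy$.

*Soundness.* We claim that every phrase of category $c_\gamma$ has a store $\mathrm{Out}_\gamma(\rho,\mathbf t,x)$, where $\mathbf t$ is derivable from the head of *every* inner rule with the same rank and trace as $\rho$. We argue by induction on the derivation of the phrase.

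The categories force any phrase of category $o_\gamma$ or $c_\gamma$ to be built as follows. Four launch entries of one kind are applied to phrases of categories $c_{\gamma+1},\dots,c_{\gamma+r}$, and a sequence of instructions of colour $\gamma$ follows. By induction, the selected phrases have stores $\mathrm{Out}_{\gamma+j}(\rho_j,\mathbf t_j,x^j)$. These contain no feature of colour $\gamma$, so the new monitor alone reads the trace of the sequence.

In an element of its set, the symbol after $\tau(\rho)$ belongs to $\Sigma$, and no such symbol occurs in a trace. By Lemma 1, the sequence is therefore an initial part of the program of a rule $\rho$ of that kind.

If the category reached is $c_\gamma$, the last exit is *Last* or *Only*. So $\rho$ is inner and its whole program has been executed. We may take for $\rho$ any inner rule of this rank and trace. By (a) of Lemma 4, some inner rule with head $B_j$ has the rank and trace of $\rho_j$. By induction $B_j(\mathbf t_j)$ is derivable, and Lemma 4 gives the claim.

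Finally, a sentence is obtained by applying the final entry of some word $a$ to a phrase of category $o_0$. The monitor reads $a$, so a whole program has been executed. As the category is still open, it is the program of a top rule, which can be chosen with a head $A_y$ such that $a=y_5$. As before, the string $w$ built by the program is derivable from $A_y$. The rule has rank at least 1, so (a) forces the launch words to be $y_1,\dots,y_4$. The sentence is $wy$, which is in $L$. ∎

### 4.5 Recovering the Short Sentences

The sentences omitted in Theorem 1 can be arbitrarily many as $L$ varies, so we cannot list them in the lexicon. Moreover, a monitor reads a fixed number of symbols, while these sentences have different lengths. We let the words of the sentence absorb the symbols that the monitor does not need.

**Proposition 1.** *Every finite $L\subseteq\Sigma^+$ has an MG without silent entries with $O(|\Sigma|^4)$ types per word, in which $s$ is never selected. The implied constant is absolute.*

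*Proof.* For sentences of length at most 5, use new categories $n_y$. Take the entries $a\mapsto n_a$ and $a\mapsto{=}n_y\ n_{ay}$ for $1\leq|y|\leq3$. Add $a\mapsto s$ when $a\in L$, and $a\mapsto{=}n_y\ s$ when $ay\in L$ and $1\leq|y|\leq4$.

Suppose there are longer sentences, and let $m$ be the greatest length. Write each of them as $x_1x_2x_3x_4\,a_n\cdots a_1a_0\,b$ with $n\geq0$. Let $F$ consist of the corresponding strings
$$x_1x_2x_3x_4\,a_0a_1\cdots a_n\,b\,\square^{m-n-1},$$
all of length $m+5$. Apply Lemma 1 with $Z=\Sigma\cup\{\square\}$. For all words $x_1,\dots,x_4,a,b$, take the entries
$$\begin{aligned}
x_1&\mapsto l_{x_1}\ {-(U_1g_1)},\\
x_i&\mapsto{=}l_{x_1\cdots x_{i-1}}\ l_{x_1\cdots x_i}\ {-(U_ig_i)}\qquad(i=2,3,4),\\
a&\mapsto{=}l_{x_1x_2x_3x_4}\ {+(S_{x_1}S_{x_2}S_{x_3}S_{x_4}S_a)}\ o\ {-(\mathit{First}\cdot S_\square)},\\
a&\mapsto{=}o\ {+(S_aQ)}\ o\ {-(\mathit{Mid}\cdot S_\square)},\\
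b&\mapsto{=}o\ {+\Big(S_b\cdot\prod_{j=1}^m(q_m\cdots q_j\,S_\square)\cdot g_4g_3g_2g_1\Big)}\ s.
\end{aligned}$$

A derivation of a sentence from these entries uses words $x_1,\dots,x_4,a_0,\dots,a_n,b$ in this order, and the monitor reads them. It accepts at most $m$ words. An attempt to use more fails before any $a_i$ has undergone $m$ shifts. So $n+6\leq m$, and the $a_i$ form a convoy when $b$ is reached.

Call the $j$-th factor of the product *round* $j$. At the start of this round $a_i$ has age $n-i+j$, if it is still present. By Lemma 2, running $q_m\cdots q_j$ advances the convoy by one group. Thus $a_i$ finishes its groups in round $m-n+i$.

In the first $m-n-1$ rounds, $S_\square$ can only be consumed by the monitor. These rounds succeed exactly when $x_1\cdots x_4a_0\cdots a_nb\,\square^{m-n-1}\in F$, and the monitor then waits on the $g_i$. In round $m-n+i$, for $i=0,\dots,n$, the mover $a_i$ consumes $S_\square$ by itself and lands. Finally $x_4,\dots,x_1$ land. The sentence is $x_1\cdots x_4a_n\cdots a_0b$, and it is obtained exactly when it belongs to $L$. ∎

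**Theorem 2.** *There is a bound $K(\Sigma)=O(|\Sigma|^4)$ such that, for every $k\geq K(\Sigma)$, the $k$-valued MGs over $\Sigma$ without silent entries generate exactly the MCFLs contained in $\Sigma^+$.*

*Proof.* Take the grammar $G$ of Theorem 1, and the grammar of Proposition 1 for $L\setminus\mathrm L(G)$. Rename their features so that they share only $s$. Neither selects $s$, so their union generates $L$. The converse follows from [13]. ∎

The next proposition shows that the bound has to depend on the vocabulary, and that long itineraries cannot be avoided.

**Proposition 2.** *Consider MGs without silent entries, and let $\sigma=|\Sigma|\geq2$.*

1. *If every subset of $\Sigma^2$ has a $k$-valued grammar, then $k=\Omega(\sigma/\log\sigma)$.*
2. *For all $k$ and $\lambda$, some finite subset of $\Sigma^+$ has no $k$-valued grammar with at most $\lambda$ licensees per type.*

*Proof.* A two-word sentence uses one type $c\ {-u}$ and one type ${=}c\ {+u}\ s$. The order of the two words depends only on whether $u$ is empty. So $\mathrm L(G)\cap\Sigma^2$ is determined by which entries have these forms, which have $u$ empty, and which share the same pair $(c,u)$. With $k$ slots for each word, this leaves at most $(5k\sigma)^{k\sigma}$ possibilities. There are $2^{\sigma^2}$ subsets of $\Sigma^2$, so $k\log_2(5k\sigma)\geq\sigma$, which gives item 1.

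For item 2, a derivation of a sentence of length $n$ has $n-1$ merges and at most $\lambda n$ moves. So $\mathrm L(G)\cap\Sigma^n$ is determined by at most $k\sigma$ entries of length $O(n)$. Up to renaming of features there are $2^{O(n\log n)}$ possibilities, fewer than $2^{\sigma^n}$ for large $n$. ∎

### 4.6 Rigid Grammars

A rigid grammar without silent entries cannot generate $\{a,aa\}$, since the only type of $a$ would have to be $s$. A fixed number of silent entries removes every such obstacle. Let $G_\Sigma$ be the rigid lexicon
$$a\mapsto\mathit{lex}\ {-(h^{\nu(a)}h')}\qquad(a\in\Sigma),$$
where *lex* is a new category and $h,h'$ are new features.

**Theorem 3.** *A language over $\Sigma$ is an MCFL if and only if it is generated by $G_\Sigma$ together with at most 240 silent entries.*

*Proof.* One direction is [13]. For the other, fix a grammar given by Lemma 3 for $L$. For each of the finitely many missing sentences, add a rule of rank 0 for the start symbol. Take a new symbol $\natural$ and modify every rule as follows.

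- Replace each word $a$ by the factor $\natural^{\nu(a)+1}a\,\natural$.
- Insert one more $\natural$ after each variable and at both ends of each component.
- Append $\natural^T$ to the last component, for a new parameter $T$.

For large $T$, every rule has at most $5T$ terminal symbols. Erasing $\natural$ from the generated language gives $L$.

Carry out the construction of Section 4.4 on these rules, with $\{\natural\}$ as the vocabulary of carriers. The start symbol plays the part of $A_y$ for $y=\natural^5$, and $\pi$ is taken inside the appended run. Top rules of rank 0 are now kept. They were excluded only in order to verify the four launch words, and here these can only be $\natural$.

Add three main instructions, each with link $e$ and exit $e$. The first, *fetch*, has no action but has a second selector ${=}\mathit{lex}$ after ${=}o_\gamma$. The other two have the actions $h$ and $h'$. Compile each factor $\natural^{\nu(a)+1}a\,\natural$ into *fetch*, then $\nu(a)$ actions $h$, then one action $h'$. Thanks to the inserted symbols, such a factor is never at an end of a component and never directly follows a variable.

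The instruction *fetch* adds an arbitrary word $a'$ to the store, with itinerary $h^{\nu(a')}h'$. The following instructions succeed exactly when $a'=a$, and this word then lands just before the last $\natural$ of the factor. The features $h,h'$ occur nowhere else, and the monitors verify the new instructions like the others. So Lemma 4 and the proof of Theorem 1 apply, with the further condition that the right words are fetched. No rule has been deleted, so we obtain exactly the sentences of the modified grammar, followed by $\natural^5$.

The symbol $\natural$ has at most $229+9=238$ entries. Making them silent erases $\natural$ from all sentences, and yields $L$. ∎

### 4.7 Consequences for Learning

**Theorem 4.** *Fix a nonempty vocabulary $\Sigma$. Consider either the $k$-valued MGs without silent entries, for a fixed $k\geq K(\Sigma)$, or the extensions of $G_\Sigma$ by at most 240 silent entries. Each of these classes has a computable learner from structures. Neither is learnable from strings.*

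*Proof.* By Theorems 2 and 3, each class generates $\Sigma^+$ and all its finite subsets. So it is not learnable from strings [8].

For structures, membership is uniformly decidable, and we prove finite elasticity by an argument in the style of Shinohara [18]. In each class the total number of entries of a grammar is bounded. Suppose that structures $D_n$ and grammars $G_n$ witness infinite elasticity. Call a lexicon *persistent* if infinitely many $G_n$ contain a copy of it, up to an injective renaming of features which fixes $s$. The empty lexicon is persistent, so there is a persistent $H$ with the greatest possible number of entries.

Choose $n$ such that $G_n$ contains a copy of $H$. Then $D_n\notin\mathrm{DL}(H)$. Infinitely many later grammars contain a copy of $H$ and generate $D_n$. Each of them does so using an entry outside that copy. This entry has no more features than $D_n$ has nodes, since each of its features, except possibly a final $s$, is checked at a different inner node. Up to renaming there are finitely many such extensions of $H$ by one entry. One of them is persistent, which contradicts the choice of $H$. ∎

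## 5 Conclusion

For AB grammars, each bound on lexical ambiguity excludes some context-free languages and permits learning from strings. For minimalist grammars, a large enough bound excludes no language. It still permits learning from structures, so one learner covers a grammar for every multiple context-free language over the vocabulary. The following questions remain open.

- What are the least constants in Theorems 1 and 3, and what is the true growth of $K(\Sigma)$, between $|\Sigma|/\log|\Sigma|$ and $|\Sigma|^4$?
- Which languages are generated by rigid grammars with no silent entry at all?
- Does the hierarchy still collapse if no licensee may occur twice in a type?
- Our monitors rely on the shortest move condition and on the order of licensees. What happens in the categorial system of [1], whose product is commutative?
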